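# Joint State Sensing and Communication: Exact Tradeoff Near Capacity and a 3 dB Threshold for Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Gaussian channel with Rayleigh fading is studied in which the receiver knows the fading state. The transmitter estimates the state, under quadratic distortion, from an echo whose noise variance is $\sigma^2$ times that of the receiver. We ask how much rate must be given up to lower the distortion by $\delta$ below that of the capacity-achieving Gaussian input. For every fixed power and every $\sigma>0$, we determine this loss as $\delta\to0$, including its leading constant. The loss has order $\delta^2$ for $\sigma^2>1/2$, order $\delta^2/\log(1/\delta)$ for $\sigma^2=1/2$, and order $\delta^{\sqrt2/\sigma}$ for $\sigma^2<1/2$. In the last case, all asymptotically optimal inputs concentrate near an explicit nonuniform constellation. The exponent, without the constant, is also found for vector inputs and a class of other fading laws on the data link.

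## I. Introduction

A network built to carry data will adapt its waveform to sensing only if the throughput barely suffers. The relevant part of the sensing-communication tradeoff is then the corner where the rate is close to capacity. Time sharing with a sensing waveform costs rate in proportion to the distortion saved. One expects a joint design to do better, and it is natural to ask by how much.

The capacity-distortion tradeoff of a memoryless channel with generalized feedback was characterized by Kobayashi, Caire and Kramer [1]. For their Rayleigh fading example, the end points are explicit and the curve between them has been computed numerically [1]–[3]. Later works on Gaussian models fall roughly into two groups. The first describes the end points and gives bounds or algorithms between them [4], [5]. The second shows that optimal inputs have discrete amplitude under Cramér–Rao or kurtosis constraints [6], [7], and [7] also gives a scheme within a constant gap of the optimum. To our knowledge, none of these works determines how the curve of [1] meets the capacity.

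We solve this problem by comparing two decay rates. A ripple of frequency $\omega$ in the input density changes the distortion by about $e^{-\sigma\omega}$ times its amplitude. The receiver resolves the ripple only during rare strong fades, so the rate drops by about $e^{-\sqrt2\omega}$ times the squared amplitude. If $2\sigma<\sqrt2$, higher frequencies are always cheaper, and the limit is set by nonnegativity of the input distribution.

Several of our tools come from elsewhere. Hermite perturbations of Gaussian inputs were used in [8], [9]. The constant in our quadratic regime is an information bound in the sense of semiparametric statistics [10]. Changes from parametric to nonparametric rates are known in the estimation of linear functionals [11]–[13], and the use of three-lines inequalities to find such exponents appears in [12], [13]. Here we identify a limiting extremal problem and solve it exactly, which gives the constant and the optimizer. Our contributions are the following.

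1. We find the exact asymptotic rate loss near capacity for the real Rayleigh channel. Its exponent leaves the value 2, and then varies continuously, once the echo is 3 dB less noisy than the data link.
2. Beyond this threshold, we identify the constellation near which every asymptotically optimal input concentrates.
3. We evaluate the constant beyond the threshold in closed form, and we find the exponent for other fading laws in terms of their tails.

Section II gives the model. Section III proves the asymptotic tradeoff and Section IV describes the optimal inputs. Section V contains examples.

## II. System Model

The channel output and the generalized feedback are
$$Y_i=S_iX_i+N_i,\qquad Z_i=S_iX_i+\sigma N_i'.$$
The triples $(S_i,N_i,N_i')$ are i.i.d. with standard normal entries, and $S_i$ is independent of $(N_i,N_i')$. The receiver knows the states. The transmitter has power $P>0$ and estimates the states under quadratic distortion. The example of [1] has $\sigma=1$ and $N'=N$, and that of [2] has $\sigma\ge1$. We allow any $\sigma>0$.

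The conditional-mean estimator has the cost function
$$c(x)=\frac{\sigma^2}{\sigma^2+x^2}=\frac\sigma2\int e^{-\sigma|\xi|}e^{-i\xi x}\,d\xi. \tag{1}$$
The capacity-distortion tradeoff of [1], [2] is
$$C(D)=\sup\{I(X;Y|S):\ \mathbb E[X^2]\le P,\ \mathbb E[c(X)]\le D\},$$
and all our results concern this function. Rates are in nats.

Let $\gamma$ be the $\mathcal N(0,P)$ density. It achieves $C_{\max}=\frac12\mathbb E\log(1+S^2P)$ with distortion $D_G=\int c\gamma$. An *input* is a law $p$ with $\mathbb E_p[X^2]\le P$. Its *loss* and *gain* are
$$\epsilon(p)=C_{\max}-I(X;Y|S),\qquad \delta(p)=D_G-\mathbb E_p[c(X)].$$
We study
$$L(\delta)=C_{\max}-C(D_G-\delta)=\inf\{\epsilon(p):\delta(p)\ge\delta\}$$
as $\delta\downarrow0$, with $P$ and $\sigma$ fixed. The symbol $\sim$ means that the ratio tends to one.

We use the notation
$$h=\frac1{\sqrt2},\qquad t=\frac1{S^2},\qquad U=\frac YS,\qquad \rho=\frac P{P+t},\qquad v=\frac P{1+S^2P}.$$
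Given $S$, the variable $U$ is $X$ plus Gaussian noise of variance $t$. Let $\mathbb P_p$ be the law of $(S,U)$ under the input $p$. Expanding the mutual information around the Gaussian output gives
$$\epsilon(p)=\mathrm{KL}(\mathbb P_p\|\mathbb P_\gamma)+\frac12\,\mathbb E\Big[\frac{S^2}{1+S^2P}\Big]\big(P-\mathbb E_p[X^2]\big). \tag{2}$$
Write $\hat p(\xi)=\int e^{-i\xi x}p(dx)$ and $\Delta=\hat p-\hat\gamma$. By (1), and because $N/S$ is a Cauchy variable, we have
$$\delta(p)=-\sigma\,\mathrm{Re}\int_0^\infty e^{-\sigma\xi}\Delta(\xi)\,d\xi,\qquad \mathbb E\big[e^{-ty^2/2}\big]=e^{-|y|}. \tag{3}$$

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ under the Gaussian input. Define the contraction $Tf=\mathbb E_\gamma[f(X)|S,U]$ and the orthonormal Hermite polynomials $e_n(x)=\mathrm{He}_n(x/\sqrt P)/\sqrt{n!}$. Under the Gaussian input, $W=U/\sqrt{P+t}$ is standard normal and independent of $S$, and
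$$Te_n=\rho^{n/2}\,\mathrm{He}_n(W)/\sqrt{n!}.$$
Thus the $Te_n$ are orthogonal, with squared norms $\lambda_n=\mathbb E[\rho^n]$. Put $c_n=\langle c,e_n\rangle$. Since $c$ is a decreasing function of $x^2$, we have $c_1=0$ and $c_2<0$.

## III. Capacity-Distortion Tradeoff Near Capacity

This section states the main result, collects three lemmas, and then gives the converse and achievability proofs. Define
$$V=\sum_{n\ge3}\frac{c_n^2}{\lambda_n},\qquad A=\sigma\sqrt{\frac{2\pi}P}\,e^{\sigma^2/(2P)},\qquad\theta=\sqrt2\,\sigma.$$
For $\theta<1$, define a probability density $k$ and a constant $K$ by
$$k(x)=\frac{\sin\pi\theta}{2\sigma\big(\cosh(\sqrt2\pi x)+\cos\pi\theta\big)},\qquad K=\exp\Big(\frac1{2P}-\mathrm{KL}(k\|\gamma)\Big).$$

**Theorem 1.** *Fix $P>0$ and $\sigma>0$, and let $\delta\downarrow0$.*

*a) If $\sigma^2>1/2$, then $0<V<\infty$ and*
$$L(\delta)\sim\frac{\delta^2}{2V}.$$

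*b) If $\sigma^2=1/2$, then*
$$L(\delta)\sim\sqrt{\frac P\pi}\;\frac{\delta^2}{\log(1/\delta)}.$$

*c) If $\sigma^2<1/2$, then*
$$L(\delta)\sim K\Big(\frac\delta A\Big)^{\sqrt2/\sigma}.$$

The first lemma limits what an input with small loss can do.

**Lemma 1.** *Let $p$ be an input with loss $\epsilon$. Then*
$$|\Delta(\xi)|\le\min\{2,\sqrt{2\epsilon}\,e^{h|\xi|}\}. \tag{4}$$
*If $g(S,U)$ is real and $g\ge-B$ for some $B\ge0$, and $\|g\|<\infty$, then*
$$\mathbb E_\gamma[g]-\mathbb E_p[g]\le\sqrt{2\epsilon}\,\|g\|+B\epsilon. \tag{5}$$

*Proof.* Given $S$, the characteristic functions of $U$ under the two inputs differ by $\Delta(\xi)e^{-t\xi^2/2}$. By Pinsker's inequality, $|\Delta(\xi)|^2e^{-t\xi^2}$ is at most twice the conditional divergence. Averaging over $S$ and using (2) and (3) gives (4).

For (5), we may assume $\epsilon>0$ and $\|g\|>0$. For $\tau>0$ with $\tau B<1$,
$$-\tau\,\mathbb E_p[g]\overset{(a)}\le\epsilon+\log\mathbb E_\gamma[e^{-\tau g}]\overset{(b)}\le\epsilon-\tau\,\mathbb E_\gamma[g]+\frac{\tau^2\|g\|^2}{2(1-\tau B)},$$
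where $(a)$ is the Donsker–Varadhan inequality and $(b)$ uses $e^y\le1+y+y^2/(2(1-\tau B))$ for $y\le\tau B$. Now take $1/\tau=B+\|g\|/\sqrt{2\epsilon}$. ∎

The second lemma evaluates perturbations of the Gaussian input.

**Lemma 2.** *a) Let $f\ge-1$ be bounded and orthogonal to $e_0$ and $e_2$. Then $p=(1+f)\gamma$ is an input with*
$$\delta(p)=-\langle c,f\rangle,\qquad\epsilon(p)\le\|Tf\|^2,\qquad\Big|\epsilon(p)-\tfrac12\|Tf\|^2\Big|\le\tfrac12\mathbb E_\gamma|Tf|^3.$$

*b) We have $|Te^{i\xi x}|=e^{-v\xi^2/2}$ and*
$$\langle Te^{i\xi x},Te^{i\xi'x}\rangle=e^{-P(\xi-\xi')^2/2}\,\mathbb E[e^{-v\xi\xi'}]. \tag{6}$$
*If $\xi\xi'\le0$, this is at most $e^{-P(\xi^2+\xi'^2)/2}$.*

*c) As $y\to+\infty$,*
$$\mathbb E[e^{-vy^2}]\sim e^{1/(2P)}e^{-\sqrt2y},\qquad\langle c,e^{iyx}\rangle\sim\tfrac A2e^{-\sigma y}. \tag{7}$$

*Proof.* a) The law $p$ has power $P$, and $d\mathbb P_p/d\mathbb P_\gamma=1+Tf$. By (2), $\epsilon(p)=\mathbb E_\gamma[\varphi(Tf)]$ with $\varphi(y)=(1+y)\log(1+y)-y$. For $y\ge-1$ we have $\varphi(y)\le y^2$ and $|\varphi(y)-y^2/2|\le|y|^3/2$.

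b) Given $(S,U)$, the Gaussian input has law $\mathcal N(\rho U,v)$. Hence $Te^{i\xi x}=e^{i\xi\rho U-v\xi^2/2}$. The claims follow because $\rho U$ has law $\mathcal N(0,P-v)$ given $S$, and $v\le P$.

c) The substitution $w^2=s^2+1/P$ gives
$$\mathbb E[e^{-vy^2}]=e^{1/(2P)}\,\mathbb E\big[e^{-y^2/S^2}m(S)\big],\qquad m(w)=\frac{|w|\,\mathbf 1\{w^2>1/P\}}{\sqrt{w^2-1/P}}.$$
The function $m$ is locally integrable and tends to 1 at infinity. For each fixed $R$, the event $|S|\le R$ contributes $O(e^{-y^2/R^2})$. The first claim therefore follows from (3).

By (1), $\langle c,e^{iyx}\rangle=\frac\sigma2\int e^{-\sigma|y+\eta|-P\eta^2/2}d\eta$. Multiply by $e^{\sigma y}$ and use dominated convergence to get the second claim. ∎

The third lemma concerns the strip $0\le\mathrm{Im}\,z\le h$ when $\sigma<h$. We recall two classical facts. Let
$$k_0(x)=\frac{\sin\pi\theta}{2h\big(\cosh(\pi x/h)-\cos\pi\theta\big)}.$$
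If $R$ is harmonic inside the strip, continuous on it, and of polynomial growth, then Poisson's formula reads
$$R(i\sigma)=\int k_0(x)R(x)\,dx+\theta\int k(x)R(x+ih)\,dx. \tag{8}$$
If $b$ is analytic inside the strip and bounded and continuous on it, then (8) holds with "$\le$" for $R=\log|b|$. This is Hirschman's form of the three-lines theorem [14].

Call a pair of complex functions $(b_0,b_1)$ on $\mathbb R$ *admissible* if
$$|b_0|\le\gamma,\qquad Q:=\int\frac{|b_1|^2}\gamma\le1,\qquad\hat b_1(\eta)=e^{-h\eta}\,\hat b_0(\eta)\ \text{ for all }\eta.$$
Both functions then have $L^1$ norm at most 1, so $|\hat b_0(\eta)|\le\min\{1,e^{h\eta}\}$. Hence
$$b(z)=\frac1{2\pi}\int e^{i\eta z}\,\hat b_0(\eta)\,d\eta$$
is analytic inside the strip.

**Lemma 3.** *If $\sigma<h$, every admissible pair satisfies $2\pi\sigma|b(i\sigma)|\le A(Q/K)^{\theta/2}$.*

*Proof.* Convolve $b_0$ and $b_1$ with the $\mathcal N(0,\tau)$ density $\phi_\tau$. We have $|b_0*\phi_\tau|\le\gamma*\phi_\tau$ and, by Cauchy–Schwarz,
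$$|b_1*\phi_\tau|^2\le(\gamma*\phi_\tau)\cdot\big((|b_1|^2/\gamma)*\phi_\tau\big).$$
The new pair is therefore admissible for the power $P+\tau$, with no larger $Q$. Its function $b$ is entire, is bounded on the strip, and has the pair as its boundary values. As $\tau\to0$, its value at $i\sigma$ converges to the original one. Since $A$ and $K$ are continuous in $P$, it suffices to treat such smooth pairs.

The function $\log|\gamma(z)|$ is a harmonic polynomial, and $|\gamma(x+ih)|=e^{1/(4P)}\gamma(x)$. Thus
$$\begin{aligned}\log\frac{|b(i\sigma)|}{\gamma(i\sigma)}&\overset{(a)}\le\theta\int k\log\frac{|b_1|}\gamma-\frac\theta{4P}\\&=\frac\theta2\Big(\int k\log\frac{|b_1|^2}{k\gamma}-\log K\Big)\overset{(b)}\le\frac\theta2\log\frac QK.\end{aligned}$$
Here $(a)$ follows by subtracting (8) for $\log|\gamma|$ from Hirschman's inequality and using $|b_0|\le\gamma$, and $(b)$ is Jensen's inequality. Finally, $2\pi\sigma\gamma(i\sigma)=A$. ∎

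### A. Converse

It suffices to bound $\delta(p)$ for inputs whose loss $\epsilon>0$ tends to zero. Set
$$\omega=h\log(1/\epsilon),$$
so that $\sqrt\epsilon=e^{-h\omega}$ and $\epsilon^{\theta/2}=e^{-\sigma\omega}$.

*Test functions.* Consider the bounded real functions
$$g_\Omega=\frac\sigma2\int_{-\Omega}^\Omega e^{(\sqrt2-\sigma)|\xi|}\,e^{-t\xi^2/2-i\xi U}\,d\xi.$$
By (3), $\mathbb E[g_\Omega|X=x]$ is the integral in (1) restricted to $|\xi|\le\Omega$. Hence (4) gives
$$\delta(p)\le\mathbb E_\gamma[g_\Omega]-\mathbb E_p[g_\Omega]+\sigma\int_\Omega^\infty e^{-\sigma\xi}\min\{2,\sqrt{2\epsilon}\,e^{h\xi}\}\,d\xi. \tag{9}$$
Again by (3),
$$\big\langle e^{-t\xi^2/2-i\xi U},e^{-t\xi'^2/2-i\xi'U}\big\rangle=e^{-P(\xi-\xi')^2/2}\,e^{-\sqrt{\xi^2+\xi'^2+(\xi-\xi')^2}}.$$
The square root is at least $h|\xi|+h|\xi'|$. Young's convolution inequality then yields, for $0\le\Omega\le\Omega'$,
$$\|g_{\Omega'}-g_\Omega\|^2\le\frac{\sigma^2}2\sqrt{\frac{2\pi}P}\int_\Omega^{\Omega'}e^{-2(\sigma-h)\xi}\,d\xi. \tag{10}$$

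*Weak echo ($\sigma>h$).* By (10), $g_\Omega$ converges in $L^2$ to some $g_\infty$. Since $\mathbb E[g_\Omega|X]\to c(X)$ uniformly, we have $\langle g_\infty,Te_n\rangle=c_n$. Bessel's inequality gives
$$V\le\|g_\infty\|^2\le\frac{\sigma^2}{4(\sigma-h)}\sqrt{\frac{2\pi}P}. \tag{11}$$
Also $V>0$, because $c$ is not a polynomial.

To reach the sharp constant, we subtract functions whose mean does not depend on the input. Let $\mathcal Z$ be the linear span of the functions $\chi(S)e^{t\xi^2/2+i\xi U}$, where $\xi\in\mathbb R$ and $\chi$ is bounded, vanishes near 0, and has $\mathbb E[\chi(S)]=0$. This space is closed under conjugation. Its members are bounded and have mean zero under every input.

We claim that $\mathcal Z^\perp$ lies in the closed span of the $Te_n$. Let $w=\sum_nw_n(S)\mathrm{He}_n(W)/\sqrt{n!}$ be orthogonal to $\mathcal Z$. For each $\xi$, the quantity
$$\mathbb E_\gamma\big[w\,e^{t\xi^2/2+i\xi U}\,\big|\,S\big]=e^{-P\xi^2/2}\sum_nw_n(S)\,\rho^{-n/2}\frac{(i\xi\sqrt P)^n}{\sqrt{n!}}$$
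must then be almost surely constant. The series is entire in $\xi$ for almost every $S$. Using all rational $\xi$ and comparing coefficients shows that each $w_n(S)\rho^{-n/2}$ is constant. This proves the claim.

The projection of $g_\infty-c_0-(c_2/\lambda_2)Te_2$ onto the closed span of the $Te_n$ has squared norm $V$. By the claim, the distance of this function from $\mathcal Z$ is at most $\sqrt V$. Given $\zeta>0$, we can therefore choose a real $z_0\in\mathcal Z$ and a finite $\Omega$, both independent of $p$, such that
$$g=g_\Omega-c_0-(c_2/\lambda_2)Te_2-z_0$$
has $\|g\|\le\sqrt V+\zeta$, and the last term of (9) is at most $\zeta\sqrt{2\epsilon}$.

Since $c_2<0$, the function $g$ is bounded below by some $-B$. The power constraint gives $\mathbb E_p[Te_2]\le0$, so replacing $g_\Omega$ by $g$ can only increase the right side of (9). By (5),
$$\delta(p)\le\sqrt{2\epsilon}\,(\sqrt V+2\zeta)+B\epsilon.$$
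Letting $\epsilon\to0$ and then $\zeta\to0$ proves the converse of a).

*Critical echo ($\sigma=h$).* Take $\Omega=\omega$. Then $|g_\omega|\le e^{h\omega}=\epsilon^{-1/2}$, and the last term of (9) is at most $2\sqrt\epsilon$. By (10), $\|g_\omega\|^2\le\frac\omega4\sqrt{2\pi/P}$. Hence (5) gives
$$\delta(p)\le\Big(\frac12\sqrt{\frac\pi P}\;\epsilon\log\frac1\epsilon\Big)^{1/2}+3\sqrt\epsilon.$$
Inverting this relation proves the converse of b).

*Strong echo ($\sigma<h$).* Take any sequence of inputs with $\epsilon\to0$. By (4), $p\to\gamma$ weakly. The complex measures $e^{-i\omega x}p(dx)$ are tight, so they converge weakly along a subsequence. The limit $\mu$ satisfies $|\int f\,d\mu|\le\int|f|\gamma$ for bounded continuous $f$. It therefore has a density $b_0$ with $|b_0|\le\gamma$, and
$$\Delta(\omega+\eta)\to\hat b_0(\eta)\quad\text{for every }\eta.$$

We show that $b_0$ belongs to an admissible pair. Fix a trigonometric polynomial $q(x)=\sum_\ell\alpha_\ell e^{-i\eta_\ell x}$, with arbitrary real frequencies, and let
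$$G=e^{-t\omega^2/2-i\omega U}q(U).$$
Since $\sqrt{\omega^2+(\omega+\eta)^2}=\sqrt2\omega+h\eta+o(1)$, identity (3) gives
$$\mathbb E_p[G]-\mathbb E_\gamma[G]=\sum_\ell\alpha_\ell\,\Delta(\omega+\eta_\ell)\,e^{-\sqrt{\omega^2+(\omega+\eta_\ell)^2}}=\epsilon\big(\Lambda(q)+o(1)\big),$$
where $\Lambda(q)=\sum_\ell\alpha_\ell e^{-h\eta_\ell}\hat b_0(\eta_\ell)$. In the same way,
$$\|G\|^2=\sum_{\ell,m}\alpha_\ell\bar\alpha_m\,e^{-P(\eta_\ell-\eta_m)^2/2}\,e^{-\sqrt{2\omega^2+(\eta_\ell-\eta_m)^2}}=\epsilon\big(\|q(X)\|^2+o(1)\big).$$
Moreover $\mathbb E_\gamma[G^2]=O(e^{-P\omega^2})$, so $\|\mathrm{Re}\,G\|^2=\epsilon(\frac12\|q(X)\|^2+o(1))$.

Apply (5) to $g=\mathbf 1\{S^2\le\omega^{3/2}\}\,\mathrm{Re}\,G$. The discarded event has probability $o(\epsilon)$, and $G$ is uniformly bounded. We may take $B=O(e^{-\sqrt\omega/2})$. Dividing by $\epsilon$ and passing to the limit gives $-\mathrm{Re}\,\Lambda(q)\le\|q(X)\|$. Multiplying $q$ by a phase gives $|\Lambda(q)|\le\|q(X)\|$.

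By the Riesz representation theorem, $\Lambda(q)=\int q\,b_1$ for some $b_1$ with $\int|b_1|^2/\gamma\le1$. The choice $q=e^{-i\eta x}$ shows that $(b_0,b_1)$ is admissible.

Finally, (4) gives $|\Delta(\omega+\eta)|\le\min\{2,\sqrt2e^{h\eta}\}$ for $\eta\ge-\omega$. Because $0<\sigma<h$, dominated convergence applies in (3), and
$$\frac{\delta(p)}{\epsilon^{\theta/2}}=-\sigma\,\mathrm{Re}\int_{-\omega}^\infty e^{-\sigma\eta}\Delta(\omega+\eta)\,d\eta\ \longrightarrow\ -2\pi\sigma\,\mathrm{Re}\,b(i\sigma). \tag{12}$$
By Lemma 3, the limit is at most $AK^{-\theta/2}$. Every sequence has such a subsequence, and $2/\theta=\sqrt2/\sigma$. This proves the converse of c).

### B. Achievability

*Mass and power correction.* For real $f\in L^2(\gamma)$, let $\Pi f=f-\alpha-\alpha'\cos x$, with the constants chosen so that $\Pi f$ is orthogonal to $e_0$ and $e_2$. This is possible because $\langle\cos x,e_2\rangle\ne0$. The correction has supremum norm $O(|\langle f,e_0\rangle|+|\langle f,e_2\rangle|)$. For a unit sinusoid of frequency $\xi$, this is $O((1+\xi^2)e^{-P\xi^2/2})$.

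In each construction below, the gain depends continuously on a real parameter, so it takes all small positive values.

*Weak echo.* Let $f$ be bounded and orthogonal to $e_0,e_2$, with $\langle c,f\rangle>0$. Applying Lemma 2a to $(1-\tau f)\gamma$ with $\tau\downarrow0$ gives
$$\limsup_{\delta\to0}\frac{L(\delta)}{\delta^2}\le\frac{\|Tf\|^2}{2\langle c,f\rangle^2}.$$
Truncation followed by $\Pi$ shows that the bounded functions are dense in $\{e_0,e_2\}^\perp$. The bound therefore extends to $f=\sum_{n=3}^mc_ne_n/\lambda_n$ for large $m$. Its right side is then $(2\sum_{n=3}^mc_n^2/\lambda_n)^{-1}$, which tends to $1/(2V)$.

*Critical echo.* Let
$$f=\Pi\int_{-\Omega}^\Omega e^{h|\xi|+i\xi x}\,d\xi,\qquad\Omega\to\infty.$$
The correction is $O(1)$, and $\sup|f|=O(e^{h\Omega})$. By (7), $\langle c,f\rangle\sim A\Omega$.

We compute the output norm of the integral by (6). The region $\xi\xi'\le0$ contributes $O(1)$. For $\xi,\xi'>0$, the integrand is
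$$e^{-P(\xi-\xi')^2/2}\,e^{h(\xi+\xi')}\,\mathbb E[e^{-v\xi\xi'}].$$
By (7) and $(\sqrt\xi-\sqrt{\xi'})^2\le|\xi-\xi'|$, it is $O(e^{-P(\xi-\xi')^2/2+h|\xi-\xi'|})$. It tends to $e^{1/(2P)}e^{-P(\xi-\xi')^2/2}$ as $\xi\to\infty$ with $\xi-\xi'$ fixed. The negative quadrant is symmetric, so dominated convergence gives
$$\|Tf\|^2\sim2\Omega\,e^{1/(2P)}\sqrt{2\pi/P}.$$

Use the input $(1-\tau f)\gamma$ with $\tau=e^{-h\Omega}/\Omega$. Since $\tau\sup|f|\to0$, Lemma 2a yields
$$\delta\sim Ae^{-h\Omega},\qquad\epsilon\sim e^{1/(2P)}\sqrt{2\pi/P}\;e^{-2h\Omega}/\Omega.$$
Substituting $A^2=(\pi/P)e^{1/(2P)}$ and $\Omega\sim\sqrt2\log(1/\delta)$ proves b).

*Strong echo: construction.* Fix an integer $J\ge1$ and let $r=J/(J+1)$. Fix also a trigonometric polynomial $a(x)=\sum_\ell\alpha_\ell e^{i\eta_\ell x}$ with $|a|\le1$ on $\mathbb R$ and $\mathrm{Re}\,a(i\sigma)<0$. With $\omega\to\infty$ now a free parameter, let
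$$f=\Pi\Big[2r\,\mathrm{Re}\sum_{j=1}^J\Big(1-\frac j{J+1}\Big)a(x)^je^{ij\omega x}\Big]. \tag{13}$$
The Fejér kernel is nonnegative on the unit circle, and so is its harmonic extension to the disk. The bracket is therefore at least $-r$. The correction is $O(e^{-P\omega^2/4})$, so $f\ge-1$ for large $\omega$.

*Strong echo: gain and loss.* By (6) and (7), the terms $j\ge2$ contribute $O(e^{-2\sigma\omega})$ to $\langle c,f\rangle$ and $O(e^{-2h\omega})$ to $\|Tf\|$. The term $j=1$ is $2r^2\,\mathrm{Re}(ae^{i\omega x})$. It gives
$$\delta\sim r^2A\,e^{-\sigma\omega}\,|\mathrm{Re}\,a(i\sigma)|.$$
Since $\sqrt{2(\omega+\eta)(\omega+\eta')}=\sqrt2\omega+h\eta+h\eta'+o(1)$, we also have
$$e^{\sqrt2\omega}\|T(ae^{i\omega x})\|^2\to e^{1/(2P)}\sum_{\ell,m}\alpha_\ell\bar\alpha_me^{-h\eta_\ell-h\eta_m-P(\eta_\ell-\eta_m)^2/2}.$$
The sum equals $\int|a(x+ih)|^2\gamma(x)\,dx$.

By Lemma 2b, the cross term between positive and negative frequencies is negligible. By Lemma 2b and (7), $\mathbb E_\gamma|Tf|^3=O(e^{-\sqrt3\omega})$. Lemma 2a now gives
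$$\epsilon\sim r^4e^{1/(2P)}e^{-\sqrt2\omega}\int|a(x+ih)|^2\gamma(x)\,dx.$$
Eliminating $\omega$ and then letting $J\to\infty$, we obtain
$$\limsup_{\delta\to0}\frac{L(\delta)}{(\delta/A)^{2/\theta}}\le\frac{e^{1/(2P)}\int|a(x+ih)|^2\gamma(x)\,dx}{|\mathrm{Re}\,a(i\sigma)|^{2/\theta}}. \tag{14}$$

*Strong echo: choice of the modulation.* Given a finite real sum $u(x)=\sum_{\ell\ge1}u_\ell\cos(\ell\eta x)$ with $\eta>0$, take
$$a(z)=-\exp\Big(-i\sum_\ell u_\ell\frac{\sin(\ell\eta z)}{\sinh(\ell\eta h)}\Big).$$
Then $|a(x)|=1$ and $|a(x+ih)|=e^{u(x)}$. By (8), $a(i\sigma)=-\exp(\theta\int ku)$.

This function is entire and periodic, so its Fourier series converges uniformly on the strip. Its partial sums, divided by their suprema on $\mathbb R$, are allowed in (14). Hence (14) holds for $a$ itself, with right side
$$\exp\Big(\frac1{2P}+\log\int e^{2u}\gamma-2\int ku\Big). \tag{15}$$

Adding a constant to $u$ does not change (15). Every bounded continuous even function is a bounded pointwise limit of finite cosine sums: periodize it and take Fejér means. So (15) is an upper bound for all such functions $u$.

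Choose $u$ to be $\frac12\log(k/\gamma)$ clipped to $[-M,M]$. As $M\to\infty$, dominated convergence gives $\int e^{2u}\gamma\to1$ and $2\int ku\to\mathrm{KL}(k\|\gamma)$. Thus (15) tends to $K$, which completes the proof of Theorem 1. ∎

## IV. Optimal Input Distributions

Call a sequence of inputs *asymptotically optimal* if $\delta(p)\downarrow0$ and $\epsilon(p)\sim L(\delta(p))$. This includes sequences of exact optimizers. For $\sigma^2\ge1/2$, the constructions of Section III-B give such sequences with $p/\gamma\to1$ uniformly, using a diagonal choice in the weak-echo case. For a stronger echo this is impossible, and the input is forced into a specific shape.

Let
$$u^*=\frac12\log\frac k\gamma-\frac1{4P},$$
and let $\psi$ be the odd function with
$$\psi'(x)=-\frac\pi2\int\frac{u^*(x-y)}{\cosh^2(\pi y/\sqrt2)}\,dy.$$

**Theorem 2.** *Let $\sigma^2<1/2$. Consider any asymptotically optimal sequence of inputs, and put $\omega=h\log(1/\epsilon(p))$, so that $\omega\sim\sigma^{-1}\log(1/\delta(p))$. Then*
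$$\mathbb E_p\big[\cos(\omega X+\psi(X))\big]\to-1.$$
*Moreover, $p\to\gamma$ weakly, while the total variation distance between $p$ and $\gamma$ tends to its maximal value 1.*

Thus almost all the mass lies within $o(1/\omega)$ of the constellation
$$\{x:\ \omega x+\psi(x)\in\pi+2\pi\mathbb Z\}.$$
On bounded sets, its spacing is asymptotic to $2\pi\sigma/\log(1/\delta)$. The function $\psi$ gives its deviation from a uniform grid.

*Proof.* Let $R$ be the Poisson integral in the strip with boundary values $0$ on the lower line and $u^*$ on the upper line. It is even in $\mathrm{Re}\,z$, so it is the real part of an analytic function $F$ that is real on the imaginary axis. The boundary values are real analytic, so $F$ extends smoothly to both lines.

Differentiating the Poisson kernel of the upper line with respect to the height, at height zero, gives the kernel $\frac\pi2\cosh^{-2}(\pi x/\sqrt2)$. The Cauchy–Riemann equations then show that $F(x)=i\psi(x)$ for real $x$.

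Set $b^*=-\gamma e^F$. Its boundary values satisfy
$$b_0^*=-\gamma e^{i\psi},\qquad|b_1^*|=\sqrt{k\gamma}.$$
Since $u^*(x)\le x^2/(4P)+O(1)$, the same bound holds for $R(x+iy)$. Hence $b^*(x+iy)=O(e^{-x^2/(4P)})$ uniformly on the strip. Cauchy's theorem shows that $(b_0^*,b_1^*)$ is admissible, with $Q=1$ and with analytic function $b^*$. By (8),
$$-2\pi\sigma\,b^*(i\sigma)=A\exp\Big(\theta\int ku^*\Big)=AK^{-\theta/2}.$$

Now let $(b_0,b_1)$ be any pair obtained from a subsequence as in Section III-A. By (12) and Theorem 1c, it also satisfies $-2\pi\sigma\,\mathrm{Re}\,b(i\sigma)=AK^{-\theta/2}$. The average of the two pairs is admissible and attains the same value. If $b_1\ne b_1^*$, strict convexity gives $Q<1$ for the average, which contradicts Lemma 3. Hence $b_1=b_1^*$, and so $b_0=b_0^*$.

The whole sequence $e^{-i\omega x}p(dx)$ therefore converges weakly to $b_0^*(x)\,dx$. Integrating $e^{-i\psi}$ proves the first claim.

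Weak convergence of $p$ follows from (4). Under $p$, the phase $\omega X+\psi(X)$ converges to $\pi$ modulo $2\pi$ in probability. Under $\gamma$, it becomes uniform by the Riemann–Lebesgue lemma. This proves the claim on total variation. ∎

## V. Examples

We first evaluate the constants for the Rayleigh channel and then change the fading law.

### A. Real Gaussian Channel with Rayleigh Fading

The perfect-feedback example of [1] has $\sigma=1$ and $P=10$, so it lies in the quadratic regime. The bound (11) gives $V<0.68$, and the coefficient $1/(2V)$ exceeds $0.73$ nats. The noisy-feedback example of [2] is also quadratic. Time sharing between the two end points has a loss linear in $\delta$.

For a strong echo, the constant has a closed form in terms of the Clausen function $\mathrm{Cl}_2(y)=\sum_{n\ge1}n^{-2}\sin ny$.

**Proposition 1.** *For $\theta=\sqrt2\sigma<1$,*
$$K=\frac{4\sigma\sin\pi\theta}{\sqrt{2\pi P}}\exp\Big(\frac{5+\theta^2}{12P}+\frac{\mathrm{Cl}_2(2\pi\theta)}{\pi\theta}\Big).$$

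*Proof.* Applying (8) to $\mathrm{Im}\,z^3$ gives $\int x^2k=(1-\theta^2)/6$. Next substitute $e^{\sqrt2\pi x}=\sin\alpha/\sin(\pi\theta-\alpha)$ with $0<\alpha<\pi\theta$. Then
$$k(x)=\frac{\sin\alpha\,\sin(\pi\theta-\alpha)}{\sigma\sin\pi\theta},\qquad k(x)\,dx=\frac{d\alpha}{\pi\theta}.$$
Since $-2\int_0^{\pi\theta}\log(2\sin\alpha)\,d\alpha=\mathrm{Cl}_2(2\pi\theta)$, we get
$$-\int k\log k=\log(4\sigma\sin\pi\theta)+\frac{\mathrm{Cl}_2(2\pi\theta)}{\pi\theta}.$$
Insert both values into $\mathrm{KL}(k\|\gamma)=\int k\log k+\frac12\log(2\pi P)+\frac1{2P}\int x^2k$. ∎

For example, $\sigma^2=1/8$ corresponds to an echo advantage of 9 dB and gives
$$L(\delta)\sim16\,\pi^{-5/2}P^{3/2}e^{3/(16P)}\,\delta^4.$$

The nonuniform spacing matters at leading order. Taking $a\equiv-1$ in (13) gives uniformly spaced peaks with Gaussian weights. As $J\to\infty$, this scheme has the constant $e^{1/(2P)}$ in place of $K$. Its loss is larger by the factor $e^{\mathrm{KL}(k\|\gamma)}$, which is about $5.6$ for $\sigma^2=1/8$ and $P=10$.

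### B. Other Fading Laws and Vector Inputs

Let $X\in\mathbb R^d$ with $\mathbb E|X|^2\le dP$, and let
$$Y=HX+N,\qquad Z=SX+\sigma N'.$$
The noises are standard normal vectors, independent of the pair of scalars $(H,S)$. The receiver knows this pair, and the transmitter estimates only the standard normal state $S$. The cost is $c(x)=\sigma^2/(\sigma^2+|x|^2)$, and $L(\delta)$ is defined as before.

**Proposition 2.** *Suppose that $H\ne0$ almost surely, that $\mathbb E\log(1+H^2)<\infty$, and that the limit*
$$\beta^2=\lim_{s\to\infty}-\frac2{s^2}\log\Pr(|H|>s)$$
*exists, with $\beta\in[0,\infty]$. Then*
$$\lim_{\delta\to0}\frac{\log L(\delta)}{\log\delta}=\max\Big\{2,\frac{\sqrt2\,\beta}\sigma\Big\}.$$

*Proof.* Let $\Gamma$ be a unit exponential variable and $N''$ an independent standard normal vector. With $\Xi=\sqrt{2\Gamma}\,N''/\sigma$, we have
$$c(x)=\mathbb E[e^{-\Gamma|x|^2/\sigma^2}]=\mathbb E[e^{-i\Xi\cdot x}].$$
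Since $\sigma|\Xi|\le\Gamma+|N''|^2/2$, the moment $\mathbb E[e^{y|\Xi|}]$ is finite for $y<\sigma$.

For the converse, the proof of (4) gives $|\Delta(\xi)|^2\,\mathbb E[e^{-|\xi|^2/H^2}]\le2\epsilon$. We also have $\delta(p)\le\mathbb E|\Delta(\Xi)|$. By dominated convergence, these imply $L(\delta)>0$ for $\delta>0$.

Now let $\beta<\beta'<\infty$. Restricting the expectation to $H^2>\sqrt2|\xi|/\beta'$ shows that $\mathbb E[e^{-|\xi|^2/H^2}]\ge e^{-\sqrt2\beta'|\xi|}$ for large $|\xi|$. Together with $|\Delta|\le2$, this gives
$$|\Delta(\xi)|=O\big(\epsilon^{\kappa/2}e^{\kappa h\beta'|\xi|}\big)\quad\text{for }0<\kappa\le1.$$
Hence $\delta(p)=O(\epsilon^{\kappa/2})$ whenever $\kappa h\beta'<\sigma$. Optimizing over $\kappa$ and $\beta'$ bounds the exponent from above.

For achievability, use the input $(1+f)\gamma^{\otimes d}$ with $f=-\frac12\Pi\cos(\omega x_1)$ and $\omega$ large. Up to a term $O(e^{-P\omega^2/4})$, its gain is
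$$\frac12\,\mathbb E\Big[(1+2P\Gamma/\sigma^2)^{-d/2}\exp\Big(-\frac{P\omega^2}{2(1+2P\Gamma/\sigma^2)}\Big)\Big].$$
The event $\sigma\omega/2\le\Gamma\le\sigma\omega/2+1$ shows that this is at least a positive constant times $\omega^{-d/2}e^{-\sigma\omega}$.

As in Lemma 2, the loss is $O(\mathbb E[e^{-v\omega^2}]+e^{-P\omega^2/4})$, where now $1/v=H^2+1/P$. For $0<\beta'<\beta$, the arithmetic-geometric mean inequality gives
$$\mathbb E[e^{-v\omega^2}]\le e^{-\sqrt2\beta'\omega}\,\mathbb E\big[e^{\beta'^2(H^2+1/P)/2}\big],$$
and the last expectation is finite. So the exponent is at least $\sqrt2\beta/\sigma$. Fixing one large $\omega$ and scaling $f$ to zero shows that it is also at least 2. ∎

The proposition also covers the circularly symmetric complex channel. Removing the known fading phase and scaling by $\sqrt2$ gives the same optimization with $d=2$ and with $\sigma$ replaced by $\sqrt2\sigma$. Unit-power Nakagami-$m$ fading on the data link has $\beta^2=2m$, so the exponent is $\max\{2,\sqrt{2m}/\sigma\}$. Complex Rayleigh fading ($m=1$) thus has the same 3 dB threshold. If the gain of the data link is bounded, and in particular if it does not fade, then $\beta=\infty$ and the loss vanishes faster than every power of $\delta$.
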